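\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\CVaR}{CVaR}

\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Th}[Def]{Theorem}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{assumption}{Assumption}

\title{The price of unrelaxable bounds in smooth strongly convex risk averse blackbox optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many noisy evaluations are lost when a blackbox cannot be run outside its bound constraints. The objective is a conditional value-at-risk of level $\alpha$ on $[0,1]^n$, observed through independent outputs with bounded noise. It is strongly convex, and its Hessian is Lipschitz continuous in the Frobenius norm. For small $\eps$, the optimal number of evaluations for accuracy $\eps$ is of order $n^{3/2}\eps^{-3/2}/(1-\alpha)$ if evaluations may leave the box, and of order $n^{5/3}\eps^{-3/2}/(1-\alpha)$ if they may not. Matching upper and lower bounds, without logarithmic loss, are proved for every Schatten norm of order $q\ge2$ and for every tolerated violation of the bounds. The loss is a positive power of $n$ exactly when $q<4$. Methods that sample truncated Gaussian points around iterates that are nearly optimal on average need at least order $n^2\eps^{-3/2}/(1-\alpha)$ evaluations. The optimal rates are attained with sparse skewed perturbations, combined over several scales.
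\end{abstract}

\section{Introduction}

In blackbox optimization, the objective is known only through the outputs of a simulation or an experiment. The bounds on the variables are often \emph{unrelaxable}~\cite{taxonomy}: beyond them, the blackbox fails or its output is meaningless. When the output $C(x,\xi)$ depends on a random vector $\xi$, a risk averse design solves
\begin{equation}\label{problem}
\min_{x\in\X}\ F(x):=\CVaR_\alpha[C(x,\xi)],\qquad \X=[0,1]^n,
\end{equation}
where $\CVaR_\alpha[Z]=\inf_t\{t+\E[(Z-t)^+]/(1-\alpha)\}$ is the conditional value-at-risk of level $\alpha\in[0,1)$~\cite{RU}. The level $\alpha=0$ gives the expectation.

Audet, Bigeon, Couderc and Kokkolaras~\cite{ABCK} study this problem with additional $\CVaR$ constraints. Their RAMSA algorithm estimates gradients from truncated Gaussian perturbations, so that every evaluation lies in $\X$. On test problems with at most seven variables, they observe that truncation triples the number of evaluations, and they leave the cause open. This raises two questions. How much must be lost by \emph{any} method that respects the bounds? And is the truncated Gaussian the right way to respect them?

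A box seems harmless, since it contains $n$ orthogonal segments starting from each of its points. It is shown here that, for strongly convex objectives with a Frobenius-Lipschitz Hessian, it nevertheless costs a factor of exact order $n^{1/6}$ at high accuracy.

\subsection{Related work}

For strongly convex functions with a Lipschitz Hessian, the optimal dependence on the accuracy is $\eps^{-3/2}$~\cite{PT}. The dependence on $n$ is governed by the matrix norm in the Lipschitz condition. For the spectral norm, the upper bound $n^2$ of Akhavan et al.~\cite{ACPT} was recently matched by Zhang et al.~\cite{Zhang} and Loginov et al.~\cite{Loginov}. For the Frobenius norm, Yu et al.~\cite{Yu} proved that the optimal factor is $n^{3/2}$. This was extended to other orders of smoothness in~\cite{Loginov} and to Hessian-dependent rates in~\cite{Hong}. The algorithms behind these rates sample symmetrically around the iterate, which is impossible on the boundary of $\X$. The lower bounds of~\cite{Loginov} extend to constrained problems, but they hold for an arbitrary set of allowed evaluation points, and so do not measure the effect of restricting this set.

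Methods that evaluate only feasible points have a separate literature. With exact values, Hough and Roberts~\cite{HR} obtain the unconstrained dependence on the accuracy under unrelaxable convex constraints. In bandit optimization, feasibility is maintained by shrinking the domain~\cite{FKM} or by sampling from ellipsoids inside it~\cite{HL}. These are upper bounds. No earlier result is known to the author that separates relaxable from unrelaxable bound constraints by a power of the dimension. Table~\ref{tab} summarizes the rates.

\begin{table}[ht]
\centering\small
\caption{Optimal factor multiplying $\eps^{-3/2}$, for small $\eps$, when the objective is strongly convex and its Hessian is Lipschitz in the Schatten $q$-norm}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c||c|c|c|}
\hline
Reference & Norm & Evaluation points & Factor\\
\hline\hline
\cite{ACPT,Loginov,Zhang} & $q=\infty$ (spectral) & anywhere & $n^2$\\ \hline
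\cite{Loginov,Yu} & $q=2$ (Frobenius) & anywhere & $n^{3/2}$\\ \hline\hline
\textbf{This work} & $2\le q\le\infty$ & anywhere & $n^{2-1/q}$\\ \hline
\textbf{This work} & $2\le q\le3$ & in the box & $n^{2-1/(q+1)}$\\ \hline
\textbf{This work} & $3\le q\le4$ & in the box & $n^{7/4}$\\ \hline
\textbf{This work} & $4\le q\le\infty$ & in the box & $n^{2-1/q}$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}

The setting is fixed in Section~\ref{sec:problem}: a strongly convex objective, a Hessian that is Lipschitz in a Schatten norm of order $q\ge2$, and independent outputs with bounded noise.

First, Section~\ref{sec:lower} proves a lower bound for all randomized adaptive methods. The mechanism is that the $\ell_1$ distance to a vertex is a \emph{linear} function on the box. A signal can therefore be hidden outside an $\ell_1$ ball by a cutoff whose Hessian has rank one. The same instances show that truncated Gaussian sampling needs the factor $n^2$ if its centres are nearly optimal on average.

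Second, Section~\ref{sec:gradient} builds a gradient estimator that matches the lower bound. Its perturbations move a few coordinates far from the bounds and the others very little. For $q\le3$, it estimates the gradient at an interior point, and returns to the boundary by estimating gradient differences with increasingly sparse perturbations. It tolerates biased value estimates, such as the empirical $\CVaR$.

Finally, Section~\ref{sec:complexity} gives the complexity of Problem~\eqref{problem} for small $\eps$, up to universal constants, as a function of all parameters and of the tolerated violation of the bounds. Limitations are discussed in Section~\ref{sec:conclusion}.

\section{Problem formulation}\label{sec:problem}

The Euclidean norm is written $|\cdot|$ and the $\ell_s$ norm $|\cdot|_s$. For a matrix $H$, the Schatten norm $\|H\|_q$ is the $\ell_q$ norm of its singular values. It dominates the $\ell_q$ norm of the diagonal of $H$. Throughout, $q\in[2,\infty]$ is fixed, and a Hessian is called $L$-Lipschitz if $\|\nabla^2f(x)-\nabla^2f(y)\|_q\le L|x-y|$ for all $x,y$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, independent of $q$.

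\begin{assumption}\label{ass}
The function $F(x)=\CVaR_\alpha[C(x,\xi)]$ belongs to $\mathcal C^2(\R^n)$, and the following hold for known constants $\mu,\rho,\sigma>0$.
\begin{enumerate}
\item $\nabla^2F(x)\succeq\mu I$ for every $x$.
\item $\nabla^2F$ is $\rho$-Lipschitz.
\item For every $x$, $|C(x,\xi)-F(x)|\le\sigma$ almost surely. Each evaluation uses a fresh, independent and unobserved copy of $\xi$.
\end{enumerate}
\end{assumption}

The instances are defined on $\R^n$ so that relaxable and unrelaxable bounds are compared on the same class. Let $x^*$ be the minimizer of $F$ on $\X$ and $F^*=F(x^*)$.

\begin{Def}
A randomized adaptive method is \emph{$\eps$-successful} if, on every instance satisfying Assumption~\ref{ass}, it returns $\hat x\in\X$ such that $F(\hat x)-F^*\le\eps$ with probability at least $3/4$. For $\delta\in[0,\infty]$, $N_\delta(\eps)$ is the smallest evaluation budget of an $\eps$-successful method that evaluates only points of $\X_\delta=[-\delta,1+\delta]^n$.
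\end{Def}

Unrelaxable bounds correspond to $\delta=0$, and fully relaxable bounds to $\delta=\infty$. The results are expressed with $\bar q=\min\{q,3\}$ and
\begin{gather*}
\nu^2=\frac{\sigma^2}{1-\alpha},\qquad r_\eps=\Big(\frac{\mu\eps}{\rho^2}\Big)^{1/4},\qquad
\Lambda=\frac{\nu^2}{\rho^2r_\eps^6}=\frac{\rho\,\sigma^2}{(1-\alpha)(\mu\eps)^{3/2}},\\
D(b)=\min\Big\{n^{1/q},\ (\sqrt n+nb)^{2/(\bar q+1)}\Big\},\qquad b\in[0,\infty].
\end{gather*}
The upper bounds use the noise model only through the next estimate, which is of a standard type (see, e.g.,~\cite{Brown}).

\begin{Lem}\label{lem:cvar}
The $\CVaR_\alpha$ of the empirical distribution of $k$ outputs at $x$ estimates $F(x)$ with mean squared error at most $4\nu^2/k$.
\end{Lem}

\begin{proof}
Put $l=F(x)-\sigma$. A law on $[l,l+2\sigma]$ with survival function $P$ has $\CVaR_\alpha$ equal to $l+\int_l^{l+2\sigma}\min\{1,P(t)/(1-\alpha)\}\,dt$. Replacing $P$ by its empirical version $\hat P$ changes the integrand by at most $|\hat P(t)-P(t)|/\max\{1-\alpha,P(t)\}$. Since $\E(\hat P(t)-P(t))^2\le P(t)/k$, this change has mean square at most $1/(k(1-\alpha))$. Minkowski's inequality concludes.
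\end{proof}

All results also hold for $\alpha=0$ with additive $\mathcal N(0,\sigma^2)$ noise, as in the lower bounds of~\cite{Loginov,Yu,Zhang}. Indeed, Lemma~\ref{lem:cvar} and inequality~\eqref{eq:kl} below are immediate in that model, and nothing else about the noise is used.

\section{Lower bounds}\label{sec:lower}

This section constructs a family of instances whose minimizers are close to the vertex $0$, and bounds the information in one evaluation. Localizing a linear function by a radial cutoff and summing the divergences in Assouad's method follows~\cite{Zhang}. The new ingredient is the pair of cutoffs built on $A_1$ and $A_2$ below.

\subsection{A family of hard instances}

Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $s=2\bar q/(\bar q-1)\in[3,4]$. For $\omega\in\{-1,1\}^n$, define
\[
A_0(y)=\frac{\langle\omega,y\rangle}{\sqrt n},\quad
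A_1(y)=\frac1{\sqrt n}\sum_iy_i,\quad
A_2(y)=\sum_i|y_i|^s,\quad
A_3(y)=\frac{|y|^2}{n^{1/q}},
\]
\[
f_\omega=A_0\,\chi(A_0)\chi(A_1)\chi(A_2)\chi(A_3),\qquad
S=\{y:\ |A_1(y)|\le2,\ A_2(y)\le2,\ A_3(y)\le2\}.
\]
Let $\omega^i$ be $\omega$ with its $i$th sign flipped.

\begin{Lem}\label{lem:hard}
There is a universal $\lambda\in(0,1]$ for which the following hold.
\begin{enumerate}
\item $|\lambda f_\omega|\le1$, $\|\lambda\nabla^2f_\omega\|_q\le1$, and $\lambda\nabla^2f_\omega$ is $1$-Lipschitz on $\R^n$.
\item $f_\omega(y)=\langle\omega,y\rangle/\sqrt n$ whenever $|y|\le1$.
\item $\sum_i(f_\omega(y)-f_{\omega^i}(y))^2\lesssim|y|^2\,\mathbf 1_S(y)/n$ for every $y$.
\item If $y\in S$ and $y_i\ge-b$ for all $i$, where $b\ge0$, then $|y|^2\le2D(b)$.
\end{enumerate}
\end{Lem}

\begin{proof}
1. The open convex set $U=\{A_2<3,\ A_3<3\}$ contains the support of $f_\omega$, and $|y|_s\le2$ on $U$. Since $2s-2\ge s$ and $\bar q(s-2)=s$, on $U$ one has
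\[
|\nabla A_2|=s|y|_{2s-2}^{s-1}\lesssim1,\qquad
\|\nabla^2A_2\|_q\le\|\nabla^2A_2\|_{\bar q}=s(s-1)|y|_s^{s-2}\lesssim1 .
\]
The map $t\mapsto|t|^{s-2}$ is $4$-Lipschitz on $[-2,2]$, so the diagonal matrix $\nabla^2A_2$ is $48$-Lipschitz on $U$. Also, $|\nabla A_3|\le2\sqrt3$ on $U$, and $\nabla^2A_3$ is constant with $\|\nabla^2A_3\|_q=2$. The functions $A_0$ and $A_1$ are linear with unit gradients. Write $f_\omega=\Psi(A)$, where $A=(A_0,\dots,A_3)$ and $\Psi$ is a fixed smooth function with compact support. Then
\[
\nabla^2f_\omega=\sum_k\partial_k\Psi(A)\,\nabla^2A_k+\sum_{k,l}\partial_{kl}\Psi(A)\,\nabla A_k\nabla A_l^\top .
\]
Every factor is bounded and Lipschitz on $U$ with universal constants, and $\|vw^\top\|_q=|v||w|$. The same is thus true of $\nabla^2f_\omega$. As $f_\omega$ vanishes near every point outside $U$, the bounds are global.

2. All four $|A_k|$ are at most $1$ on the unit ball.

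3. Flipping $\omega_i$ changes only $A_0$, by $2|y_i|/\sqrt n$. The map $t\mapsto t\chi(t)$ is Lipschitz, and the product of the other cutoffs is at most $\mathbf 1_S$.

4. One has $|y|_1\le\sum_iy_i+2nb\le2(\sqrt n+nb)$. Since $(s-2)/(s-1)=2/(\bar q+1)$, H\"older's inequality gives
\[
|y|^2\le|y|_1^{(s-2)/(s-1)}A_2(y)^{1/(s-1)}\le2(\sqrt n+nb)^{2/(\bar q+1)}.
\]
Moreover, $A_3(y)\le2$ gives $|y|^2\le2n^{1/q}$.
\end{proof}

In the rest of this section, the accuracy satisfies the dimension-free condition
\begin{equation}\label{eq:range}
r_\eps\le c_0\min\{1,\ \mu/\rho,\ (\sigma/\rho)^{1/3}\},\qquad c_0=\sqrt\lambda/132 .
\end{equation}
Then $r=4r_\eps/\sqrt\lambda$ satisfies $33r\le1$, $\rho r\le\mu$ and $24\rho r^3\le\sigma$. Define
\[
F_\omega(x)=\mu|x|^2-\lambda\rho r^3f_\omega(x/r).
\]
By Lemma~\ref{lem:hard}.1, $\mu I\preceq\nabla^2F_\omega\preceq3\mu I$ and $\nabla^2F_\omega$ is $\rho$-Lipschitz. Put
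\[
\gamma=\frac{\lambda\rho r^2}{2\mu\sqrt n}=8\sqrt{\frac{\eps}{\mu n}},\qquad x^\omega_i=\gamma\,\mathbf 1\{\omega_i=1\}.
\]
Since $|x^\omega|\le r/2$, Lemma~\ref{lem:hard}.2 gives $\nabla F_\omega(x^\omega)=2\mu(x^\omega-\gamma\omega)$. This vector vanishes where $x_i^\omega>0$ and is positive where $x^\omega_i=0$. Hence $x^\omega$ minimizes $F_\omega$ on $\X$.

It remains to realize $F_\omega$ as a $\CVaR$. For $|\theta|\le1/12$, let $Z_\theta$ have density $\alpha$ on $[-1,0]$ and $(1-\alpha)(1+12\theta(z-\frac12))$ on $[0,1]$. Then $\CVaR_\alpha[Z_\theta]=\frac12+\theta$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence gives $\KL(Z_\theta\|Z_{\theta'})\le24(1-\alpha)(\theta-\theta')^2$. The blackbox returns
\[
C_\omega(x,\xi)=\mu|x|^2+\frac\sigma2\Big(Z_\theta-\frac12\Big),\qquad\theta=-\frac{2\lambda\rho r^3}{\sigma}f_\omega(x/r)\in\Big[-\frac1{12},\frac1{12}\Big].
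\]
Its $\CVaR_\alpha$ is $F_\omega(x)$, it satisfies Assumption~\ref{ass}, and
\begin{equation}\label{eq:kl}
\KL\big(C_\omega(x,\xi)\,\|\,C_{\omega'}(x,\xi)\big)\lesssim(F_\omega(x)-F_{\omega'}(x))^2/\nu^2 .
\end{equation}

\subsection{Arbitrary methods}

\begin{Lem}\label{lem:info}
Assume~\eqref{eq:range}. Let an $\eps$-successful method evaluate the points $ry^1,\dots,ry^T$ on the instance $C_\omega$, where $\omega$ is uniform. Then $\sum_t\E[|y^t|^2\mathbf 1_S(y^t)]\gtrsim\Lambda n^2$.
\end{Lem}

\begin{proof}
Set $\hat\omega_i=1$ if $\hat x_i>\gamma/2$, and $\hat\omega_i=-1$ otherwise. Each wrong sign contributes at least $\gamma^2/4=16\eps/(\mu n)$ to $|\hat x-x^\omega|^2$. On success, this squared distance is at most $2\eps/\mu$, so at most $n/8$ signs are wrong. The expected number of wrong signs is thus at most $3n/8$.

Let $P_\omega$ be the law of the whole run, and let $\bar K$ be the average of $\KL(P_\omega\|P_{\omega^i})$ over $\omega$ and $i$. The probabilities of an error on sign $i$ under $P_\omega$ and $P_{\omega^i}$ sum to at least $1-\mathrm{TV}(P_\omega,P_{\omega^i})$. By the inequalities of Pinsker and Jensen, the expected number of wrong signs is at least $\frac n2(1-\sqrt{\bar K/2})$. Hence $\bar K\ge1/8$. On the other hand, the chain rule for divergences, \eqref{eq:kl} and Lemma~\ref{lem:hard}.3 give
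\[
\bar K\lesssim\frac{\rho^2r^6}{\nu^2n^2}\sum_t\E[|y^t|^2\mathbf 1_S(y^t)].
\]
Since $r\asymp r_\eps$, the claim follows.
\end{proof}

\begin{Th}\label{th:lower}
Under~\eqref{eq:range}, $N_\delta(\eps)\gtrsim\Lambda n^2/D(\delta/r_\eps)$ for every $\delta\in[0,\infty]$. This remains true if the instances are also required to satisfy $\nabla^2F\preceq3\mu I$.
\end{Th}

\begin{proof}
By Lemma~\ref{lem:hard}.4, each term of the sum in Lemma~\ref{lem:info} is at most $2D(\delta/r)\le2D(\delta/r_\eps)$. Only the instances $C_\omega$ were used.
\end{proof}

\subsection{Truncated Gaussian sampling}

A \emph{truncated Gaussian method} chooses, before evaluation $t$ and using all past information, a centre $x^t\in\X$ and a width $\beta_t\ge0$. It then evaluates a fresh sample of $\mathcal N(x^t,\beta_t^2I)$ conditioned on $\X$. The choice $\beta_t=0$ evaluates the centre. RAMSA is such a method, with its iterates as centres. A condition on the centres is needed below, since otherwise $\beta_t=0$ reproduces every method.

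\begin{Th}\label{th:tg}
Assume~\eqref{eq:range}. Let an $\eps$-successful truncated Gaussian method use $T$ evaluations and satisfy $\frac1T\sum_t\E[F(x^t)-F^*]\le\mu r_\eps^2$ on every instance. Then $T\gtrsim\Lambda n^2$.
\end{Th}

Here $\mu r_\eps^2=\sqrt{\mu^3\eps}/\rho\ge\eps$, so the centres only need an average accuracy of order $\sqrt\eps$.

\begin{proof}
Consider the instance $C_\omega$ and condition on the past, including $x^t$ and $\beta_t$. Suppose first that $\beta_t\le33r/\sqrt n$. A standard Gaussian vector $u$ conditioned on a box containing $0$ satisfies $\E|u|^2\le n$~\cite[proof of Lemma~3.1]{ABCK}. Hence $\E|y^t|^2\lesssim1+|x^t|^2/r^2$.

Suppose now that $\beta_t>33r/\sqrt n$. Each coordinate of the centre is an endpoint of a subinterval of $[0,1]$ of length $\min\{\beta_t,1\}/2$, on which the Gaussian weight is at least $e^{-1/8}$ times its maximum. Each coordinate of the sample therefore has density at most $3/\min\{\beta_t,1\}$. As $33r\le1$, the independent coordinates of $y^t$ have densities at most $\sqrt n/11$. The simplex $\{y\ge0:A_1(y)\le2\}$ has volume $(2\sqrt n)^n/n!\le(2e/\sqrt n)^n$. Thus $\mathbb P(y^t\in S)\le2^{-n}$, and $\E[|y^t|^2\mathbf 1_S(y^t)]\le2\sqrt n\,2^{-n}\le1$.

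Finally, $|x^t|^2\le2|x^\omega|^2+4(F_\omega(x^t)-F_\omega^*)/\mu$, so $\sum_t\E|x^t|^2\lesssim Tr^2$. The sum in Lemma~\ref{lem:info} is therefore $\lesssim T$.
\end{proof}

\section{A multilevel gradient estimator}\label{sec:gradient}

Section~\ref{sec:pert} introduces the perturbations and bounds the error of a simple model along them. Section~\ref{sec:fit} fits this model from noisy values, and Section~\ref{sec:est} assembles the estimator. Asymmetric and sparse perturbations have been used for other purposes in~\cite{RDSA,Ohta}, and Poincar\'e inequalities are used to analyze gradient estimators in~\cite{ACPT}. The telescoping over scales is in the spirit of multilevel Monte Carlo~\cite{Giles}.

\subsection{Sparse skewed perturbations}\label{sec:pert}

Let $h>0$ and $p\in[1/n,1]$. Take independent variables $B_i\sim\mathrm{Bernoulli}(p)$ and $W_i$ uniform on $[0,1]$, and set
\begin{equation}\label{eq:u}
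w_i=B_iW_i,\qquad u_i=h(w_i-p/2),\qquad \eta=h^2(np)^{1-1/q}.
\end{equation}
Then $\E u_i=0$, $\E u_i^2\le ph^2$, and $u_i\in\I:=[-ph/2,\,h-ph/2]$. The standard deviation is of order $\sqrt p\,h$, although only $ph/2$ is needed on the negative side. Let $u^i$ be the vector obtained by setting $B_i=1$. For integrable $\zeta$, one has $\E[B_i\zeta(u)]=p\,\E\zeta(u^i)$.

\begin{Lem}\label{lem:ineq}
For a smooth function $G$, the following hold.
\begin{enumerate}
\item $\Var G(u)\le h^2\sum_i\E[B_i\,\partial_iG(u)^2]=ph^2\sum_i\E[\partial_iG(u^i)^2]$.
\item If $\|\nabla^2G\|_q\le2$, then $|\E G(u)-G(0)|\le\eta$.
\end{enumerate}
\end{Lem}

\begin{proof}
For functions $\psi,\zeta$ of one variable,
\[
|\psi(u_i)-\psi(-ph/2)|\le B_i\int_\I|\psi'|\qquad\text{and}\qquad p\int_\I\zeta=h\,\E[B_i\zeta(u_i)].
\]

1. By Cauchy--Schwarz, $\Var\psi(u_i)\le ph\int_\I\psi'^2=h^2\E[B_i\psi'(u_i)^2]$. The Efron--Stein inequality bounds $\Var G(u)$ by the sum over $i$ of the expected variances with respect to $u_i$ alone, which gives the claim.

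2. Since $\E u_i=0$ and $|u_i|\le h$, the same two relations give $|\E[u_i\psi(u_i)]|\le h^2\E[B_i|\psi'(u_i)|]$. Hence
\[
|\E G(u)-G(0)|=\Big|\int_0^1\sum_i\E[u_i\partial_iG(tu)]\,dt\Big|\le h^2\int_0^1t\,\E\sum_iB_i|\partial_{ii}G(tu)|\,dt .
\]
By H\"older's inequality the last sum is at most $2(\sum_iB_i)^{1-1/q}$. Jensen's inequality concludes.
\end{proof}

\begin{Lem}\label{lem:res}
Let $Y\in\mathcal C^2(\R^n)$ have a $2$-Lipschitz Hessian, let $g=\nabla Y(0)$, and define
\[
V=\min_{\kappa\in\R^n}\Var\Big(Y(u)-\langle g,u\rangle-\frac12\sum_i\kappa_iu_i^2\Big).
\]
\begin{enumerate}
\item If $\|\nabla^2Y\|_q\le ph\sqrt n$ on $\I^n$, then $V\lesssim ph^2\eta^2$.
\item If $\nabla^2Y(0)=0$, $nh^4\le1$, $nph^3\le1$ and $nph^2\le n^{1/q}$, then $V\lesssim ph^2$.
\end{enumerate}
\end{Lem}

\begin{proof}
Mollification preserves the Lipschitz constant and approximates $Y$ in $\mathcal C^2(\I^n)$. Passing to the limit in the estimates below, one may thus take $Y$ smooth. Subtracting a linear function, one may take $g=0$.

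1. For a symmetric matrix $H$, H\"older's inequality on the diagonal of $H^2$ gives $\sum_iB_i|He_i|^2\le(\sum_iB_i)^{1-2/q}\|H\|_q^2$. Therefore
\[
\mathcal H:=\E\sum_iB_i|\nabla^2Y(u)e_i|^2\le(np)^{1-2/q}\,np^2h^2=p\eta^2/h^2 .
\]
Lemma~\ref{lem:ineq}.1 gives $\sum_j\Var\partial_jY(u)\le h^2\mathcal H\le\eta^2$. Lemma~\ref{lem:ineq}.2, applied to the derivative of $Y$ along any unit vector, gives $|\E\nabla Y(u)|\le\eta$. Thus $\E|\nabla Y(u)|^2\le2\eta^2$.

With the other coordinates fixed, $(\partial_iY(u^i)-\partial_iY(u))^2\le h\int_\I(\partial_{ii}Y)^2$, where the integral is over coordinate $i$. This coordinate of $u^i$ is uniform on $\I$, so
\[
\sum_i\E(\partial_iY(u^i)-\partial_iY(u))^2\le h^2\sum_i\E[\partial_{ii}Y(u^i)^2]\le h^2\mathcal H/p\le\eta^2 .
\]
Hence $\sum_i\E[\partial_iY(u^i)^2]\le6\eta^2$. Lemma~\ref{lem:ineq}.1 gives the claim with $\kappa=0$.

2. Put $v=ph^2$ and $\mathcal A=\E\|\nabla^2Y(u)\|_2^2$. Then $\mathcal A\le4n^{1-2/q}\,\E|u|^2\le4n^{2-2/q}v$, so $v\mathcal A\le4$. Since $|u^i-u|\le h$, Lemma~\ref{lem:ineq}.1 gives
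\[
\sum_j\Var\partial_jY(u)\le v\sum_i\E|\nabla^2Y(u^i)e_i|^2\le2v\mathcal A+8nvh^2\le16 .
\]
To bound the mean of $\nabla Y(u)$, fix a unit vector $d$ and let $\psi(y)=\frac12(Y(y+d)-Y(y-d))$. Then
\[
|\psi-\langle d,\nabla Y\rangle|\le\tfrac13,\qquad\|\nabla^2\psi\|_q\le2,\qquad|\partial_i^3\psi|\le2 .
\]
Let $\tilde u$ be a centred Gaussian vector with the same covariance as $u$. Replace the coordinates of $u$ by those of $\tilde u$ one at a time, as in Lindeberg's proof of the central limit theorem. The first two moments agree, so Taylor's formula gives
\[
|\E\psi(u)-\E\psi(\tilde u)|\le\tfrac n3\big(\E|u_1|^3+\E|\tilde u_1|^3\big)\le\tfrac n3(ph^3+2ph^3)\le1 .
\]
By the heat equation, $|\E\psi(\tilde u)-\psi(0)|\le\frac v2\sup|\Delta\psi|\le vn^{1-1/q}\le1$. It follows that $|\E\nabla Y(u)|\le3$, and thus $\E|\nabla Y(u)|^2\le25$.

Now take $\kappa_i=\E\,\partial_{ii}Y(u)$ and $G(y)=Y(y)-\frac12\sum_i\kappa_iy_i^2$. Since $|\kappa|^2\le\mathcal A$, one has $\E|\nabla G(u)|^2\le50+2v\mathcal A\le58$. The function $\partial_{ii}Y$ is $2$-Lipschitz, so Lemma~\ref{lem:ineq}.1 gives $\E[\partial_{ii}G(u)^2]=\Var\partial_{ii}Y(u)\le4h^2$. By Taylor's formula,
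\[
|\partial_iG(u^i)|\le|\partial_iG(u)|+h|\partial_{ii}G(u)|+h^2 .
\]
Hence $\sum_i\E[\partial_iG(u^i)^2]\le3(58+5nh^4)\lesssim1$, and Lemma~\ref{lem:ineq}.1 concludes.
\end{proof}

\subsection{Fitting the model from biased values}\label{sec:fit}

Algorithm~\ref{algo} fits the model of Lemma~\ref{lem:res} by a damped randomized Kaczmarz iteration~\cite{SV,Needell}. Inequality~\eqref{eq:lms} is the classical energy inequality for such updates~\cite{HSK}. Taking the fixed point of a whole pass removes any need for a prior bound on the gradient. Let $c_1=1/1302$.

\begin{algorithm}[ht]
\caption{Gradient of $Y$ at $0$ from sparse perturbations}\label{algo}
\begin{algorithmic}[1]
\State \textbf{Input:} $p$, $h$ and a real number $K>0$. Set $M=\lceil(n/c_1)\log(16n)\rceil$.
\State For $j=1,\dots,M$, draw two independent copies $(w,u)$ and $(w',u')$ of~\eqref{eq:u}, and set
\[
z_j=(w_i-w_i',\ w_i^2-w_i'^2)_{i\le n}\in\R^{2n},\qquad \ell_j=1/(|z_j|^2+np).
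\]
\State Let $\Pi=(I-\ell_Mz_Mz_M^\top)\cdots(I-\ell_1z_1z_1^\top)$. If $\|\Pi\|_2>1/2$, return to line 2.
\State For each $j$, let $o_j$ be the difference of the estimates of $Y(u)$ and $Y(u')$ for the $j$th pair, computed from fresh batches of size $k_j=\lceil Ke^{-c_1(M-j)/(2n)}\rceil$.
\State Compute the fixed point $\hat\vartheta$ of the affine map $\vartheta^0\mapsto\vartheta^M$, where
\[
\vartheta^j=\vartheta^{j-1}+\ell_j\big(o_j-\langle z_j,\vartheta^{j-1}\rangle\big)z_j .
\]
\State \textbf{Return} $\hat g$, with $\hat g_i=(\hat\vartheta_{i,1}+p\,\hat\vartheta_{i,2})/h$.
\end{algorithmic}
\end{algorithm}

\begin{Lem}\label{lem:fit}
Let $Y$, $g$ and $V$ be as in Lemma~\ref{lem:res}. Suppose that a batch of size $k$ costs at most $2k$ evaluations and estimates $Y$ at any given point of $\I^n$ with mean squared error $\lesssim\tau^2/k$. Then Algorithm~\ref{algo} uses $\lesssim nK+n\log(2n)$ evaluations, and
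\[
\E|\hat g-g|^2\lesssim\frac{V+\tau^2/K}{ph^2}.
\]
\end{Lem}

\begin{proof}
Only line 4 evaluates the blackbox, and $\sum_jk_j\lesssim nK+M$. For the error, first ignore the test in line 3, so that the pairs are independent.

Let $(z,\ell)$ be a copy of $(z_j,\ell_j)$, and let $z_{(i)}\in\R^2$ be block $i$ of $z$. The blocks are independent and symmetric, so $\E[\ell zz^\top]$ is block diagonal. They satisfy $|z_{(i)}|^2\le2$ and $\E|z_{(i)}|^2\le4p$. The covariance matrix of $(W_i,W_i^2)$ has determinant $1/2160$ and trace $31/180$, so its eigenvalues are at least $1/372$. Conditioning on $B_i$ gives $\E[z_{(i)}z_{(i)}^\top]=2\Cov(w_i,w_i^2)\succeq(p/186)I$. Jensen's inequality over the other blocks shows that block $i$ of $\E[\ell zz^\top]$ dominates $\E[z_{(i)}z_{(i)}^\top]/(2+5np)$. Since $np\ge1$,
\begin{equation}\label{eq:iso}
\E[\ell zz^\top]\succeq(c_1/n)I .
\end{equation}
For any $d\in\R^{2n}$ and $t\in\R$, expanding the square and using $\ell|z|^2\le1$ gives
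\begin{equation}\label{eq:lms}
|d+\ell(t-\langle z,d\rangle)z|^2\le|d|^2-\ell\langle z,d\rangle^2+\ell t^2 .
\end{equation}
Applied with $t=0$ to each column, these inequalities give $\E\|\Pi\|_2^2\le2ne^{-c_1M/n}\le1/8$. The design is therefore accepted in line 3 with probability at least $1/2$.

Let $\kappa$ attain $V$, and let $\vartheta$ have blocks $(hg_i-ph^2\kappa_i/2,\ h^2\kappa_i/2)$. Then $g_i=(\vartheta_{i,1}+p\vartheta_{i,2})/h$, and $\langle z_j,\vartheta\rangle$ is the difference between the values of $\langle g,u\rangle+\frac12\sum_i\kappa_iu_i^2$ at the two points of pair $j$. Thus $t_j=o_j-\langle z_j,\vartheta\rangle$ satisfies $\E t_j^2\lesssim V+\tau^2/k_j$.

Start the recursion of line 5 at $\vartheta^0=\vartheta$ and put $d_j=\vartheta^j-\vartheta$. Since $d_{j-1}$ is independent of $z_j$, \eqref{eq:iso} and~\eqref{eq:lms} give $\E|d_j|^2\le(1-c_1/n)\E|d_{j-1}|^2+\E t_j^2/(np)$. Hence
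\[
\E|d_M|^2\lesssim\frac1{np}\sum_{m\ge0}e^{-c_1m/n}\Big(V+\frac{\tau^2}Ke^{c_1m/(2n)}\Big)\lesssim\frac{V+\tau^2/K}{p}.
\]
Conditioning on acceptance at most doubles this expectation. The affine map of line 5 has linear part $\Pi$, so it then has a unique fixed point, which satisfies $\hat\vartheta-\vartheta=\Pi(\hat\vartheta-\vartheta)+d_M$. Therefore $|\hat\vartheta-\vartheta|\le2|d_M|$ and $|\hat g-g|\le2\sqrt2\,|d_M|/h$.
\end{proof}

\subsection{The estimator}\label{sec:est}

The following result does not use convexity.

\begin{Th}\label{th:grad}
Under Assumptions~\ref{ass}.2 and~\ref{ass}.3, let $x\in\X$, $r\in(0,1/8]$ and $\delta\in[0,\infty]$. There is an estimator $\hat g$ with $\E|\hat g-\nabla F(x)|^2\lesssim\rho^2r^4$ that evaluates only points of $\X_\delta$, and whose number of evaluations is
\[
\lesssim\frac{\nu^2}{\rho^2r^6}\cdot\frac{n^2}{D(\delta/r)}+n\log^2(2n).
\]
\end{Th}

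\begin{proof}
\textbf{Step 1: Normalization.} After reflecting coordinates, assume $x_i\le1/2$ for all $i$. The function $\tilde f(y)=F(x+ry)/(\rho r^3)$ has a $1$-Lipschitz Hessian. By Lemma~\ref{lem:cvar}, it can be estimated at any point of $[-\delta/r,4]^n$ from $k$ evaluations with mean squared error at most $4\tau^2/k$, where $\tau=\nu/(\rho r^3)$. For the unit vector $d=\mathbf 1/\sqrt n$,
\[
|\nabla\tilde f(0)-2\nabla\tilde f(d)+\nabla\tilde f(2d)|\le1 .
\]
Let $f$ be either $\tilde f(d+\cdot)$ or $\tilde f(2d+\cdot)$. It can be evaluated on $[-\bar a,2]^n$, where $\bar a=\delta/r+n^{-1/2}$. Write
\[
D=D(\delta/r)=\min\{n^{1/q},(n\bar a)^{2/(\bar q+1)}\}.
\]
It suffices to estimate $\nabla f(0)$ with mean squared error $\lesssim1$ from $\lesssim\tau^2n^2/D+n\log^2(2n)$ evaluations.

\medskip
\textbf{Step 2: One level, for $q>3$.} Take $h=\min\{n^{-1/4},1/D\}$ and $p=D/(nh^2)$. Since $1\le D\le n^{1/3}$, the number $p=\max\{Dn^{-1/2},D^3/n\}$ lies in $[1/n,1]$. Since $D^2\le n\bar a$ and $n^{-1/2}\le\bar a$,
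\[
ph=\max\{Dn^{-3/4},D^2/n\}\le\bar a,
\]
so $\I\subset[-\bar a,2]$. Moreover, $nh^4\le1$, $nph^3=Dh\le1$ and $nph^2=D\le n^{1/q}$.

The function $Y(u)=4f(u/2)-f(u)$ has $\nabla Y(0)=\nabla f(0)$, $\nabla^2Y(0)=0$, and a $\frac32$-Lipschitz Hessian. Lemmas~\ref{lem:res}.2 and~\ref{lem:fit}, with $K=\tau^2n/D=\tau^2/(ph^2)$, give the claim.

\medskip
\textbf{Step 3: The levels, for $q\le3$.} Let $a_*=n^{(1/q-1)/2}$ and $a=\min\{\bar a,a_*\}$. Then $a\ge n^{-1/2}$ and $D=(na)^{2/(q+1)}$. Put $a_j=2^ja$ and $y_j=(a_j-a)\mathbf 1$. Let $J\lesssim\log(2n)$ be the largest index with $a_J\le a_*$. Define
\[
Y_j(u)=f(y_j+u)-f(y_{j+1}+u)\quad(0\le j<J),\qquad Y_J(u)=\tfrac12\big(f(y_J+u)-f(y_J-u)\big).
\]
As $y_0=0$, the gradients telescope: $\sum_{j=0}^J\nabla Y_j(0)=\nabla f(0)$.

Let $\bar p=(a/a_*)^{2q/(q+1)}$. Then $\bar p\ge n^{-1/(q+1)}$ and $a^2/\bar p=D/n$. Algorithm~\ref{algo} is applied to each $Y_j$ with
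\[
p_j=\min\{1,2^{7j/4}\bar p\}\ \ (j<J),\qquad p_J=1,\qquad h_j=\frac{a_j}{p_j},\qquad K_j=2^{-j/8}\frac{\tau^2n}D ,
\]
and the outputs $\hat g_j$ are added. The total cost is $\lesssim\tau^2n^2/D+n\log^2(2n)$.

\medskip
\textbf{Step 4: Error and feasibility, for $q\le3$.} Each $Y_j$ has a $2$-Lipschitz Hessian. For $j<J$, $\|\nabla^2Y_j\|_q\le|y_{j+1}-y_j|=p_jh_j\sqrt n$. For $j=J$, $\|\nabla^2Y_J(u)\|_q\le|u|\le h_J\sqrt n$ on $\I^n$. So Lemma~\ref{lem:res}.1 applies, with
\[
\eta_j=h_j^2(np_j)^{1-1/q}=(a_j/a_*)^2\,p_j^{-1-1/q}.
\]
If $p_j=1$, then $\eta_j\le4^{j-J}$. Otherwise, $\eta_j=2^{2j-\frac74(1+1/q)j}\le2^{-j/3}$, because $q\le3$. In particular $h_j^2\le\eta_j\le1$. Every coordinate evaluated at level $j$ thus lies between $a_j/2-a\ge-\bar a$ and $a_J+h_j\le2$.

Next, $a/a_*>2^{-J-1}$ and $2q/(q+1)\le3/2$ give $\bar p\ge2^{-3(J+1)/2}$. Hence $p_j\le3\cdot2^{7j/4}\bar p$ for all $j$, including $j=J$. Consequently,
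\[
p_jh_j^2=\frac{a_j^2}{p_j}\ge\frac{2^{j/4}D}{3n}.
\]
Lemma~\ref{lem:fit} now gives $\E|\hat g_j-\nabla Y_j(0)|^2\lesssim\eta_j^2+2^{-j/8}$. By Minkowski's inequality, the root mean squared error of $\sum_j\hat g_j$ is $\lesssim\sum_{j=0}^J(4^{j-J}+2^{-j/3}+2^{-j/16})\lesssim1$.
\end{proof}

\section{Complexity analysis}\label{sec:complexity}

The estimator of Section~\ref{sec:gradient} leads to a method that attains the bound of Theorem~\ref{th:lower}.

\begin{Th}\label{th:main}
Under Assumption~\ref{ass}, the following hold for all $q\in[2,\infty]$ and $\delta\in[0,\infty]$.
\begin{enumerate}
\item There is $\eps_0>0$, with $1/\eps_0$ polynomial in $n$, $\mu^{\pm1}$, $\rho^{\pm1}$ and $\nu^{\pm1}$, such that for $\eps\le\eps_0$,
\[
N_\delta(\eps)\asymp\frac{\rho\,\sigma^2}{(1-\alpha)(\mu\eps)^{3/2}}\cdot
\frac{n^2}{\min\big\{n^{1/q},\ (\sqrt n+n\delta/r_\eps)^{2/(\bar q+1)}\big\}} .
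\]
\item For the subclass of instances with $\nabla^2F\preceq3\mu I$, the same formula holds throughout the dimension-free range~\eqref{eq:range}, with an additional factor $\log(2+n\mu/\eps)$ in the upper bound.
\end{enumerate}
\end{Th}

The proof is given in Appendix~\ref{app}. For the first part, the method has the two-stage structure of~\cite{Yu}.
\begin{itemize}
\item Newton steps on contracted domains, in the manner of~\cite{DN}, locate $x^*$ roughly from cheap quadratic models.
\item Two Newton steps over the whole box follow. Only the gradient of the last one must be accurate, and its cost dominates the total.
\end{itemize}

\begin{Cor}\label{cor}
Under Assumption~\ref{ass} and for $\eps\le\eps_0$, the price of unrelaxable bounds is
\[
\frac{N_0(\eps)}{N_\infty(\eps)}\asymp
\begin{cases}
n^{1/(q(q+1))},&2\le q\le3,\\
n^{1/q-1/4},&3\le q\le4,\\
1,&4\le q\le\infty.
\end{cases}
\]
For $q=2$, $N_\delta(\eps)\asymp\Lambda n^{5/3}$ if $\delta\le r_\eps n^{-1/2}$, and $N_\delta(\eps)\asymp\Lambda n^{3/2}$ if $\delta\ge r_\eps n^{-1/4}$. In between, $N_\delta(\eps)\asymp\Lambda n^{4/3}(r_\eps/\delta)^{2/3}$.
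\end{Cor}

\begin{proof}
Substitute these values of $q$ and $\delta$ in Theorem~\ref{th:main}.1.
\end{proof}

For the Frobenius norm, this answers both questions of the introduction in the worst case. Respecting the bounds forces the step from $n^{3/2}$ to $n^{5/3}$. By Theorem~\ref{th:tg}, truncated Gaussian sampling around nearly optimal centres loses at least a further factor of order $n^{1/3}$, and that loss is avoidable.

\section{Concluding remarks}\label{sec:conclusion}

For strongly convex objectives with a Lipschitz Hessian, this work gives the high-accuracy complexity of Problem~\eqref{problem} for every Schatten order $q\ge2$ and every tolerated violation of the bounds. A box alone makes feasible evaluations polynomially less informative when $q<4$, and costs only a constant when $q\ge4$.

The lower bounds also apply to problem classes that allow further $\CVaR$ constraints, as in~\cite{ABCK}, since these may be taken inactive. The upper bounds do not cover such constraints, nor nonsmooth objectives. The results concern the worst case: the hard instances depend on $\eps$ and have their minimizers near a vertex. They do not predict the factor three observed in~\cite{ABCK} in small dimensions. The constants were not optimized, and no numerical experiment is reported. The range $1\le q<2$ and higher orders of smoothness are left open.

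\appendix
\section{Proof of Theorem~\ref{th:main}}\label{app}

The lower bounds are those of Theorem~\ref{th:lower}, so only the upper bounds remain. Call a gradient estimate \emph{accurate} if its root mean squared error is at most $\sqrt{\mu\eps}/10$. Apply Theorem~\ref{th:grad} with $r=c_2r_\eps$, for a small universal $c_2\le1$. Under~\eqref{eq:range}, this gives an accurate gradient from
\begin{equation}\label{eq:cost}
\lesssim\Lambda n^2/D(\delta/r_\eps)
\end{equation}
evaluations. The term $n\log^2(2n)$ is absorbed because $\Lambda\ge1$ and $n^2/D\ge n^{3/2}$. All estimates below use fresh evaluations.

\begin{Lem}\label{lem:model}
Let $m$ be a $\mu$-strongly convex quadratic, let $x^+$ minimize it on $\X$, and let $R=\nabla F-\nabla m$. Then
\[
|x^+-x^*|\le|R(x^*)|/\mu\qquad\text{and}\qquad F(x^+)-F^*\le|R(x^+)|^2/(2\mu).
\]
\end{Lem}

\begin{proof}
Let $d=x^*-x^+$. Optimality gives $\langle\nabla m(x^+),d\rangle\ge0$ and $\langle\nabla F(x^*),d\rangle\le0$. Hence $\mu|d|^2\le\langle\nabla m(x^*)-\nabla m(x^+),d\rangle\le-\langle R(x^*),d\rangle$, which proves the first bound. The second follows from
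\[
F^*-F(x^+)\ge\langle\nabla F(x^+),d\rangle+\tfrac\mu2|d|^2\ge\langle R(x^+),d\rangle+\tfrac\mu2|d|^2.\qedhere
\]
\end{proof}

In Steps 1 to 3, $t=\eps^{1/5}\le1/8$, and $O(\cdot)$ hides factors polynomial in $n,\mu^{\pm1},\rho^{\pm1},\nu^{\pm1}$.

\medskip
\textbf{Step 1: Cheap models.} At $x\in\X$, apply Theorem~\ref{th:grad} with $r=t$ to obtain $\hat g$. Apply it also at $x+te_i$ or $x-te_i$ for each $i$, choosing a point of $\X$. The difference quotients of these gradients estimate the columns of $\nabla^2F(x)$. Let $\hat H$ be the Frobenius projection of the resulting matrix onto $\{H=H^\top:H\succeq\mu I\}$. This convex set contains $\nabla^2F(x)$, so the projection does not increase the error. At a cost $O(t^{-6})$,
\[
\E|\hat g-\nabla F(x)|^2=O(t^4),\qquad\E\|\hat H-\nabla^2F(x)\|_2^2=O(t^2).
\]
The model is $m(y)=\langle\hat g,y-x\rangle+\frac12\langle\hat H(y-x),y-x\rangle$. By Taylor's formula,
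\begin{equation}\label{eq:R}
|R(y)|\le|\hat g-\nabla F(x)|+\|\hat H-\nabla^2F(x)\|_2\,|y-x|+\tfrac\rho2|y-x|^2 .
\end{equation}

\textbf{Step 2: Localization.} For $\zeta\in(0,1]$, let $x^+$ minimize $m$ on $x+\zeta(\X-x)\subset\X$. Let $\mathcal E$ be the maximum of $|F(y)-F(x)-m(y)|$ on this set. Integrating~\eqref{eq:R} gives $\E\mathcal E=O(t^2\zeta+t\zeta^2+\zeta^3)$. Comparing $x^+$ with $x+\zeta(x^*-x)$ and using convexity,
\[
F(x^+)-F^*\le(1-\zeta)(F(x)-F^*)+2\mathcal E .
\]
From any starting point, one step with $\zeta=1$ gives an expected gap $O(1)$. Then $\lceil2t^{-1}\log(1/t)\rceil$ steps with $\zeta=t$ give an expected gap $O(t^2)$. The resulting point $x_1$ satisfies $\E|x_1-x^*|^2=O(t^2)$.

\medskip
\textbf{Step 3: Two Newton steps.} Let $x_2$ minimize on $\X$ a cheap model at $x_1$. Let $\hat x$ minimize on $\X$ a model at $x_2$ made of a cheap Hessian and an accurate gradient. By five applications of Markov's inequality, the following hold together with probability at least $0.95$: $|x_1-x^*|=O(t)$, both Hessian errors are $O(t)$, the first gradient error is $O(t^2)$, and the second is at most $\sqrt{\mu\eps}=O(t^{5/2})$.

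On this event, \eqref{eq:R} and the first bound of Lemma~\ref{lem:model} give $|x_2-x^*|=O(t^2)$, and then $|\hat x-x^*|=O(t^2)$. For the last model, \eqref{eq:R} therefore yields
\[
|R(\hat x)|\le\sqrt{\mu\eps}+O(t^3)=\sqrt{\mu\eps}+O(\eps^{3/5}).
\]
For $\eps$ below an inverse polynomial threshold, this is at most $\sqrt{2\mu\eps}$, and Lemma~\ref{lem:model} gives $F(\hat x)-F^*\le\eps$. The cheap models cost $O(t^{-7}\log(1/t))=O(\eps^{-7/5}\log(1/\eps))$ in total. Below another such threshold, this is dominated by~\eqref{eq:cost} and condition~\eqref{eq:range} holds. This proves the first part.

\medskip
\textbf{Step 4: The well-conditioned case.} Assume $\nabla^2F\preceq3\mu I$ and~\eqref{eq:range}, and put $b=\sqrt{\mu\eps}/10$. Let $x^+$ be the projection of $x-\hat g/(2\mu)$ onto $\X$, where $\hat g$ is an accurate gradient at $x$. The map $x\mapsto x-\nabla F(x)/(2\mu)$ is $\frac12$-Lipschitz, so
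\[
|x^+-x^*|\le\tfrac12|x-x^*|+|\hat g-\nabla F(x)|/(2\mu).
\]
After $\lceil\log_2(2+\mu\sqrt n/b)\rceil$ iterations, and at all later ones, the root mean squared distance to $x^*$ is at most $2b/\mu$. Perform one more iteration. It minimizes the model with $\hat H=2\mu I$, for which $|R(x^+)|\le|\hat g-\nabla F(x)|+\mu|x^+-x|$. Thus $\E|R(x^+)|^2\le25b^2$, and Lemma~\ref{lem:model} gives $\E[F(x^+)-F^*]\le\eps/8$. By Markov's inequality, the method succeeds with probability at least $7/8$. It uses $\lesssim\log(2+n\mu/\eps)$ accurate gradients, each of cost~\eqref{eq:cost}. This proves the second part. \qed

\end{document}
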